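# Dynamic Driver Allocation When Staffing Shapes Demand: Conditions for Indexability With and Without Exogenous Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery platform can rank requests for drivers by a priority index when each store is indexable, meaning that a higher price never makes it ask for more drivers. Gerum et al. (2026) proved this for a finite-horizon store with linear costs, a non-binding driver cap, and a hidden demand regime that staffing cannot influence. They left action-driven regimes open. We prove indexability for a class of such regimes with any number of hidden states. In this class each driver serves one order per period, demand and transitions are ordered by likelihood ratio, and spare capacity shifts all rows of the transition matrix equally. The result follows from an indexability theorem for multi-action partially observed arms with the same dynamics and supermodular rewards. For exogenous demand, we extend their theorem to arbitrary demand processes, binding caps, convex wages, and non-decreasing convex backlog costs. We also strengthen its conclusion to a comparison of cumulative staffing along sample paths. Counterexamples mark the limits. Every action-dependent transition rule fails for some demand distributions, and with two orders per driver, arbitrarily weak ordered feedback can destroy indexability.

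## 1. Introduction

A rapid-delivery grocer schedules couriers before it sees the hour's orders. When several stores compete for the same couriers, it can ask each store what it would pay for one more and accept the highest bids. These bids describe the stores' preferences only if their requests fall as the price rises. That property is indexability.

Gerum et al. (2026) established it for a store that carries unserved orders forward and learns a hidden demand regime. Their proof requires the regime to ignore the staffing decision. Yet a store with idle couriers quotes short waits, and short waits can bring customers back. Staffing then changes the hidden state, the distribution of later observations, and all later beliefs. Their model also excludes binding rosters, overtime pay, and penalties that grow faster than the queue.

Our first contribution treats action-driven regimes. Theorem 2 proves indexability for partially observed arms with any number of states and actions. It assumes likelihood-ratio ordering, signals that do not depend on the current action, an additive effect of the action on transitions, and supermodular rewards. It needs no restart or revealing action and no small discount factor. Theorem 3 applies it to a store with backlog and one order per driver.

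Our second contribution, Theorem 1, contains the indexability theorem of Gerum et al. It allows any exogenous demand process, binding rosters, convex wages, and non-decreasing convex backlog costs, and it compares entire staffing paths. With one order per driver and an observed queue, the backlog cost can be arbitrary. Propositions 1–3 show that several of the remaining hypotheses cannot be deleted.

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 states the results, Section 6 derives the priority index, and Section 7 lists what remains open. All proofs are in Appendix A.

## 2. Literature Review

Three lines of research bear on these results.

The first is indexability. Whittle (1988) defined it for two actions. Glazebrook et al. (2011) introduced the multi-action notion used here and verified it for observed Markovian queues and assets. Their queues have concave service rates, which we do not cover. Niño-Mora (2022) gives sufficient conditions through partial conservation laws. For two actions and many hidden states, Akbarzadeh and Mahajan (2022) exploit restarts, and Liu (2025) studies relaxed indexability when activation reveals the state. Krishna et al. (2026) obtain threshold policies under revealing activation and leave indexability for future work. Meshram and Kaza (2025, 2026) develop bounds and heuristics for multi-action partially observed arms, and their December 2026 paper lists indexability as open. The closest result is Theorem 2 of Gerum et al. (2026), whose model we adopt. The reduction behind our Theorem 3 builds on their exchange of backlog for drivers.

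The second is the structure of partially observed Markov decision processes (POMDPs). Albright (1979) obtains monotone policies for two hidden states and describes the obstacles with three or more. Lovejoy (1987) uses the likelihood-ratio order to obtain monotone values and myopic policy bounds. Our Lemma 2 collects standard facts from that approach. Our induction also carries a four-point inequality, an analogue of directional convexity (Shaked and Shanthikumar, 1990) for unnormalized beliefs.

The third is lattice programming (Topkis, 1998). The first case of our exchange lemma is a form of the multimodularity of queues (Hajek, 1985; Altman et al., 2000). The second uses the exchange of crossing paths familiar from non-convex growth theory (Dechert and Nishimura, 1983). We apply these ideas to adapted staffing policies at different prices.

## 3. Problem Description

A store operates for $T$ periods. In each it chooses a number of drivers, receives orders, serves as many as capacity permits, and carries the rest forward. Relaxing the constraint of a shared driver pool adds a price $\lambda\ge0$ to the wage. Throughout, ties between optimal actions are broken toward the smallest. The store is *indexable* if, in every period and state, this action is non-increasing in $\lambda$.

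## 4. Single-Store Formulation

### 4.1. Reward

Let $s_t$, $a_t$ and $x_t$ be the backlog, drivers and new orders in period $t$, all non-negative integers. Each driver serves up to $v\in\mathbb Z_{>0}$ orders. With margin $q$, wage $c_a$, backlog penalty $c_b$, and $w:=c_a+\lambda$, the reward is

$$q\min\{s_t+x_t,\,va_t\}-wa_t-c_bs_t .$$

A charge $c_{\rm lost}s_{T+1}$ is paid at closing.

### 4.2. Transitions

The backlog follows $s_{t+1}=(s_t+x_t-va_t)^+$. In hidden regime $k\in\{1,\dots,K\}$, demand has distribution $f_{t,k}$ on $\{0,\dots,x_{\max}\}$ and is observed. Independently of that draw, the next regime is drawn from row $k$ of a stochastic matrix $P_t(z_t)$, where

$$z_t:=(va_t-s_t)^+$$

is the *spare capacity* available to new orders. If $b$ is the current belief and $b^x$ its Bayes posterior after demand $x$, the next belief is $P_t(z_t)^\top b^x$.

### 4.3. Value Function Formulation

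Write $V_t(s,b;\lambda)$ for the optimal value and $a_t^*(s,b;\lambda)$ for the smallest optimal action. Since $s_t+x_t-s_{t+1}$ orders are served in period $t$, the total reward is

$$(q-c_b)s_1+q\sum_{t=1}^Tx_t-\Big[w\sum_{t=1}^Ta_t+c_b\sum_{t=2}^Ts_t+(q+c_{\rm lost})s_{T+1}\Big].\tag{1}$$

Gerum et al. prove indexability for positive cost parameters under four conditions: (A1) $q>0$; (A2) $c_b>q$; (A3) transitions do not depend on staffing; and (A4) the driver cap never binds.

## 5. Indexability

### 5.1. Exogenous Demand

We first keep demand exogenous and widen the rest of the model. Information is a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ that does not depend on the policy. A policy chooses $\mathcal F_t$-measurable integers $a_t\in[\underline a_t,\overline a_t]$, where the roster limits $0\le\underline a_t\le\overline a_t$ are bounded $\mathcal F_t$-measurable integers. Dynamics and cost are

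$$y_t=s_t-va_t,\qquad s_{t+1}=\phi_t(y_t),\qquad C(a)=\sum_{t=1}^T\big[c_t(a_t)+g_t(y_t)\big].$$

The initial backlog and the functions $\phi_t,c_t,g_t$ may be random, with any joint law. Each wage function $c_t$ is convex, and $C$ is integrable for every fixed action sequence. Given an adapted integrable price path $(\lambda_t)$, the store minimizes $\mathbb E[C(a)+\sum_t\lambda_ta_t]$. We consider two cases.

- **(C1)** The capacity $v$ is arbitrary, $\phi_t(y)=(y+x_t)^+$, and $g_t=h_t\circ\phi_t$. Both $h_t(s)$ and $h_t(s+v)-h_t(s)$ are non-decreasing in $s\ge0$.
- **(C2)** The capacity is $v=1$, and $\phi_t(y+1)-\phi_t(y)\in\{0,1\}$. The backlog $s_1$ is $\mathcal F_1$-measurable, and $\phi_t$ is $\mathcal F_{t+1}$-measurable for $t<T$. The costs $g_t$ are arbitrary.

Let $A_t=a_1+\dots+a_t$, and let $A_t^*(\lambda)$ be its value under the optimal policy.

**Theorem 1 (Pathwise Indexability).** *Assume (C1) or (C2). If $(\lambda_t'-\lambda_t)$ is a non-negative supermartingale, then almost surely*

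$$A_t^*(\lambda')\le A_t^*(\lambda),\qquad t=1,\dots,T.$$

*In particular this holds for constant prices $\lambda\le\lambda'$, and the store is indexable.*

Appendix A.1 gives the proof.

Under (A3), the terms of (1) outside the bracket do not depend on the policy. The bracket satisfies (C1) whenever $c_b\ge0$ and $q+c_{\rm lost}\ge0$. These two inequalities therefore replace (A1) and (A2), and (A4) is unnecessary. Case (C1) also allows late or noisy demand reports, so the backlog itself may be hidden. Case (C2) includes finite buffers and fixed fines for missing a service target. Discounting is covered by rescaling costs and prices.

### 5.2. Action-Driven Regimes

For non-negative vectors, write $u\preceq u'$ if $u_iu'_j\ge u_ju'_i$ for all $i<j$. On probability vectors this is the likelihood-ratio order. We impose three conditions in each period.

- **(B1)** $f_{t,k}\preceq f_{t,k'}$ for $k\le k'$.
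- **(B2)** $P_t(z)(k,\cdot)\preceq P_t(z')(k',\cdot)$ for $k\le k'$ and $z\le z'$.
- **(B3)** For all $z,z'$, the rows of $P_t(z')-P_t(z)$ are equal.

With two regimes, (B2) and (B3) say that the high regime comes next with probability $\alpha_t(z)+\rho_t\mathbf 1\{k=2\}$, where $\alpha_t$ is non-decreasing and $\rho_t\ge0$. A three-regime example, for any non-decreasing $\gamma$ with values in $[0,0.1]$, is

$$P(z)=\begin{pmatrix}.70&.25&.05\\ .35&.45&.20\\ .15&.25&.60\end{pmatrix}+\gamma(z)\begin{pmatrix}-1&0&1\\-1&0&1\\-1&0&1\end{pmatrix}.$$

We begin with a general arm that has no backlog. In hidden state $k$, action $z$ earns expected reward $r_t(k,z;\lambda)$. The controller observes only a signal $x\sim f_{t,k}$, and the state moves by $P_t(z)$. Rewards are discounted by $\beta\in(0,1]$, and the terminal value is zero. The action set is $\{0,\dots,z_{\max}\}$, or $\mathbb Z_{\ge0}$ provided that $r_t\to-\infty$ as $z\to\infty$. The rewards satisfy two conditions.

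- **(R1)** $r_t(k,z+1;\lambda)-r_t(k,z;\lambda)$ is non-decreasing in $k$.
- **(R2)** For $\lambda<\lambda'$, $r_t(k,z;\lambda)-r_t(k,z;\lambda')$ is non-decreasing in $k$ and in $z$.

The usual priced reward $r_t(k,z)-\lambda z$ always satisfies (R2).

**Theorem 2 (Indexability of Partially Observed Arms).** *Under (B1)–(B3), (R1) and (R2), the smallest optimal action $z_t^*(b;\lambda)$ is non-increasing in $\lambda$ at every period and belief. The same holds over an infinite horizon with stationary data, finitely many actions, and any $\beta<1$.*

Appendix A.2 gives the proof.

The argument shows that a price rise hurts more at higher beliefs. Larger actions lead to higher beliefs, so it also hurts more after larger actions. To pass this comparison through the maximization, we need actions and beliefs to be complements. With two states, convexity of the value function supplies this. With more states we use the four-point inequality (4).

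We now restore the backlog. Let $H_t:=q+c_{\rm lost}+(T-t)c_b$ be the loss from never serving an order present in period $t$. Set $m_T:=H_T$ and $m_t:=\min\{w+c_b,H_t\}$ for $t<T$. The *reduced arm* has $\beta=1$, actions $z\in\mathbb Z_{\ge0}$, and rewards

$$r_t(k,z;\lambda)=\sum_xf_{t,k}(x)\big[qx-wz-m_t(x-z)^+\big].\tag{2}$$

**Theorem 3 (Indexability When Staffing Shapes Demand).** *Consider the store of Section 4 with $v=1$, actions in $\mathbb Z_{\ge0}$, $c_a,c_b>0$, $c_{\rm lost}\ge0$ and $q+c_{\rm lost}\ge0$. Under (B1)–(B3) it is indexable. If $z_t^*$ is the smallest optimal action of the reduced arm, then*

$$a_t^*(s,b;\lambda)=\begin{cases}s+z_t^*(b;\lambda),&c_a+\lambda<H_t,\\0,&c_a+\lambda\ge H_t.\end{cases}\tag{3}$$

Appendix A.3 gives the proof.

Additional demand may be profitable at low prices and unprofitable at high ones. The theorem covers both ranges and the passage between them.

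### 5.3. Limits of Indexability

When $v\ge2$, the condition on $v$-step differences in (C1) is exact among non-decreasing penalties.

**Proposition 1 (Backlog Costs).** *Let $v\ge2$ and let $h$ be non-decreasing. If $h(s+v)-h(s)$ is not non-decreasing, some deterministic three-period store is not indexable. It has the dynamics of (C1), penalties $h_1=h_2=h$ and $h_3(s)=h(s)+s$, at most one driver per period, and positive period-dependent wages.*

Next, without a restriction on demand, no weakening of (A3) is possible.

**Proposition 2 (Unrestricted Demand).** *Fix $v$ and positive cost parameters with $c_a<vq$. Suppose that the regime of an empty store with $a\ge0$ drivers moves by a matrix $\widehat P(a)$ that is not constant in $a$. Then some choice of demand distributions makes a two-period store with a non-binding cap non-indexable.*

In particular, Theorem 3 fails without (B1). It also needs $v=1$ and (B3).

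**Proposition 3 (Ordered Demand).**

*(i) Take the calibration of Gerum et al.: $v=2$, $q=c_a=15$, $c_b=18$, $c_{\rm lost}=25$. For every $\varepsilon\in(0,1/40]$, there is a non-indexable two-regime store satisfying (B1)–(B3) in which staffing changes transition probabilities by at most $\varepsilon$.*

*(ii) There is a non-indexable two-regime store satisfying every hypothesis of Theorem 3 except (B3).*

Appendix A.4 gives the constructions. In part (i), batching lets a driver be moved between periods at no cost. The feedback then decides the timing, however weak it is.

## 6. Priority Index for a Shared Pool

As in Glazebrook et al. (2011) and Gerum et al. (2026), the index of a store's $j$-th driver in a given state is

$$\Lambda_t^{(j)}=\inf\{\lambda\ge0:a_t^*(\lambda)<j\},\qquad \inf\emptyset=\infty.$$

**Corollary 1.** *Consider a store covered by Theorem 3, or by Theorem 1 on a finite probability space. At price $\lambda$ it hires exactly the drivers with $\Lambda_t^{(j)}>\lambda$. Under Theorem 3,*

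$$\Lambda_t^{(j)}(s,b)=\begin{cases}(H_t-c_a)^+,&j\le s,\\ \Lambda_t^{(j-s)}(0,b),&j>s,\end{cases}$$

*and the index is non-decreasing in $b$ under $\preceq$.*

Appendix A.5 gives the proof.

For independent stores of these kinds, accepting all bids above $\lambda$ therefore solves the Lagrangian relaxation at that price. Under Theorem 3, indices need to be tabulated only at zero backlog.

## 7. Conclusions

With exogenous demand, indexability extends to binding rosters and the nonlinear costs of (C1) and (C2), and it holds along sample paths. With action-driven demand, it holds for unit driver capacity under ordered, additive feedback. Proposition 3 shows that the latter conclusion does not extend to two orders per driver.

Conditions (B1)–(B3) are sufficient, and we do not claim that every indexable arm meets them. Signals that depend directly on the action, such as censored sales, are not covered. We also prove no performance guarantee for the index policy under a hard limit on the shared pool.

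## Appendix A. Proofs

### A.1. Exogenous demand

**Lemma 1.** *Assume (C1) or (C2). For any policies $a,a'$ there are policies $a^+,a^-$ such that, on every sample path and for all $t$,*

$$a_t^++a_t^-=a_t+a_t',\qquad A_t^-\le\min\{A_t,A_t'\},\qquad C(a^+)+C(a^-)\le C(a)+C(a').$$

*Proof.* For reals $p,p',r,r'$, the numbers $\max\{p,p'\}-\max\{r,r'\}$ and $\min\{p,p'\}-\min\{r,r'\}$ lie between $p-r$ and $p'-r'$ and have the same sum as those two. Both constructions below have this form. Hence $a_t^\pm$ lie between $a_t$ and $a_t'$ and sum to $a_t+a_t'$. They respect the roster, and convexity of $c_t$ shows that their combined wages are no larger. It remains to check adaptedness, cumulative staffing, and the costs $g_t$.

*Case (C1).* Define the policies by $A_t^+=\max\{A_t,A_t'\}$ and $A_t^-=\min\{A_t,A_t'\}$, with $A_0=0$. They are adapted. Under any policy, $Y_t:=s_t+vA_{t-1}$ satisfies

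$$Y_1=s_1,\qquad Y_{t+1}=\max\{Y_t+x_t,\,vA_t\}.$$

Induction gives $Y_t^+=\max\{Y_t,Y_t'\}$ and $Y_t^-\le\min\{Y_t,Y_t'\}$.

Fix $t$ and assume by symmetry that $d:=A_t-A_t'\ge0$. Put $e:=Y_{t+1}'-Y_{t+1}$, and let $s,s',s^\pm$ denote the backlogs in period $t+1$. If $e\le0$, then $s^+=s$ and $s^-\le s'$, so the combined penalty does not rise. If $e>0$, then $s'=s+e+vd$, $s^+=s+e$, and $s^-\le s+vd$. Therefore

$$h_t(s^-)-h_t(s)\le h_t(s+vd)-h_t(s)\le h_t(s+e+vd)-h_t(s+e)=h_t(s')-h_t(s^+).$$

The second inequality is a sum of $d$ comparisons of $v$-step differences.

*Case (C2).* Here $s_t$ and $y_t$ are $\mathcal F_t$-measurable under every policy. Put

$$s_t^-=\max\{s_t,s_t'\},\qquad y_t^-=\max\{y_t,y_t'\},\qquad a_t^-=s_t^--y_t^-,$$

and define $s_t^+,y_t^+,a_t^+$ with minima. These actions are adapted. Since $\phi_t$ is non-decreasing, $s_{t+1}^\pm=\phi_t(y_t^\pm)$, so they generate the stated paths. The pair $(y_t^+,y_t^-)$ is a permutation of $(y_t,y_t')$, which preserves the combined cost $g_t$. Finally,

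$$A_t=s_1-y_t+\sum_{\tau<t}\big[\phi_\tau(y_\tau)-y_\tau\big]$$

is non-increasing in each $y_\tau$. Thus $A_t^-\le\min\{A_t,A_t'\}$. ∎

**Proof of Theorem 1.** Let $J_\lambda$ denote expected priced cost. There are finitely many action sequences, so backward induction over action histories applies. A policy is optimal exactly when, almost surely, it picks a minimizer of the conditional cost-to-go in every period.

Let $a$ and $a'$ be the smallest-minimizer policies at $\lambda$ and $\lambda'$. Put $\eta_t=\lambda_t'-\lambda_t$ and $\eta_{T+1}=0$. For any policy $\tilde a$, summation by parts and $\mathcal F_t$-measurability of $\tilde A_t$ give

$$\mathbb E\sum_t\eta_t\tilde a_t=\mathbb E\sum_t\big(\eta_t-\mathbb E[\eta_{t+1}\mid\mathcal F_t]\big)\tilde A_t .$$

Every coefficient on the right is non-negative. The policies of Lemma 1 therefore satisfy $\mathbb E\sum_t\eta_ta_t^-\le\mathbb E\sum_t\eta_ta_t'$. They also satisfy $J_\lambda(a^+)+J_\lambda(a^-)\le J_\lambda(a)+J_\lambda(a')$. Adding the two inequalities gives

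$$J_\lambda(a^+)+J_{\lambda'}(a^-)\le J_\lambda(a)+J_{\lambda'}(a').$$

Since $a$ is optimal at $\lambda$, the policy $a^-$ is optimal at $\lambda'$.

Suppose that $a^-$ and $a'$ differ with positive probability. At their first difference, $A_t^-\le A_t'$ forces $a_t^-<a_t'$. This contradicts the choice of $a_t'$ as the smallest minimizer after their common history. Hence $A_t'=A_t^-\le A_t$ almost surely.

For indexability in period $t$, fix any earlier actions by setting $\underline a_\tau=\overline a_\tau$ for $\tau<t$. The inequality $A_t'\le A_t$ then reads $a_t'\le a_t$. ∎

### A.2. Partially observed arms

Call a function of the belief *increasing* if it is non-decreasing under $\preceq$. Let $F_x=\operatorname{diag}(f_{t,1}(x),\dots,f_{t,K}(x))$, and let $\mathbb E_b$ average over the signal under belief $b$. We omit period indices on $f$ and $P$.

For probability vectors, $\preceq$ implies first-order stochastic dominance. To see this, sum the defining inequalities over $i<n\le j$ for each $n$. In particular, the expectation of a non-decreasing function of $k$ is increasing in $b$.

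**Lemma 2.** *Assume (B1)–(B3), and let $u\preceq u'$ be non-negative vectors.*

*(a) $F_xu\preceq F_{x'}u'$ for $x\le x'$.*

*(b) $P(z)^\top u\preceq P(z)^\top u'$.*

*(c) For $z\le z'$ and every belief $b$, $P(z)^\top b\preceq P(z')^\top b$. The difference of these vectors does not depend on $b$.*

*(d) If $\psi$ is increasing, so is $b\mapsto\mathbb E_b\psi(b^x)$.*

*Proof.* For (a), multiply $u_iu_j'\ge u_ju_i'$ by $f_i(x)f_j(x')\ge f_j(x)f_i(x')$, where $i<j$.

For (b), write $P=P(z)$. For $i<j$, (B2) gives

$$(P^\top u)_i(P^\top u')_j-(P^\top u)_j(P^\top u')_i=\sum_{k<l}(u_ku_l'-u_lu_k')(P_{ki}P_{lj}-P_{kj}P_{li})\ge0.$$

For (c), the difference is the common row $\delta$ of $P(z')-P(z)$. The relation $p\preceq p+\delta$ says that $p_i\delta_j\ge p_j\delta_i$ for $i<j$, which is linear in $p$. It holds for each row of $P(z)$ by (B2), and hence for their mixtures.

For (d), let $b\preceq b'$. By (B1), the signal under $b'$ stochastically dominates the signal under $b$. Couple them so that $x\le x'$. Then $b^x\preceq(b')^{x'}$ by (a), and we take expectations of $\psi$. ∎

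Extend the Bellman recursion to all $u\in\mathbb R_+^K$ by $V_{T+1}=0$ and

$$Q_t(u,z)=\sum_ku_kr_t(k,z;\lambda)+\beta\sum_xV_{t+1}\big(P(z)^\top F_xu\big),\qquad V_t(u)=\max_zQ_t(u,z).$$

By induction these functions are positively homogeneous and each $V_t$ is bounded on the simplex. The maxima are therefore attained, also for the infinite action set. On the simplex the continuation term equals $\beta\,\mathbb E_bV_{t+1}(P(z)^\top b^x)$, as required.

Call non-negative vectors $(u^0,u^1,u^2,u^3)$ an *ordered quadruple* if

$$u^0+u^3=u^1+u^2,\qquad u^0\preceq u^i\ \text{ and }\ u^i\preceq u^3\quad(i=1,2).$$

Zero vectors are allowed. A function $W$ has the *four-point property* if every ordered quadruple satisfies

$$W(u^0)+W(u^3)\ge W(u^1)+W(u^2).\tag{4}$$

**Lemma 3.** *Assume (B1)–(B3) and (R1), and fix $\lambda$. For every $t\le T$:*

*(a) $Q_t(b,z')-Q_t(b,z)$ is increasing in the belief $b$ whenever $z\le z'$;*

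*(b) $V_t$ has the four-point property.*

*Proof.* The function $V_{T+1}=0$ has the four-point property. Assume that $V_{t+1}$ has it.

We first prove (a). For beliefs $p\preceq p'$, Lemma 2(b,c) shows that

$$\big(P(z)^\top p,\ P(z)^\top p',\ P(z')^\top p,\ P(z')^\top p'\big)$$

is an ordered quadruple. By (4), the function $\psi(p):=V_{t+1}(P(z')^\top p)-V_{t+1}(P(z)^\top p)$ is increasing. Now

$$Q_t(b,z')-Q_t(b,z)=\sum_kb_k\big[r_t(k,z';\lambda)-r_t(k,z;\lambda)\big]+\beta\,\mathbb E_b\psi(b^x).$$

The first term is increasing by (R1), and the second by Lemma 2(d).

We turn to (b). Each map $u\mapsto P(z)^\top F_xu$ is linear and preserves $\preceq$, so it preserves ordered quadruples. Linear functions satisfy (4) with equality. Hence $Q_t(\cdot,z)$ has the four-point property for every fixed $z$.

Take an ordered quadruple, and let $z_1,z_2$ be optimal at $u^1,u^2$. If either vector is zero, we may choose $z_1=z_2$. Then (4) for $Q_t(\cdot,z_1)$ gives (4) for $V_t$.

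Otherwise assume by symmetry that $z_1\le z_2$. Put $\Delta(u)=Q_t(u,z_2)-Q_t(u,z_1)$ and $|u|=\sum_ku_k$. Optimality gives $\Delta(u^1)\le0\le\Delta(u^2)$. By (a), $\Delta(u)/|u|$ is non-decreasing under $\preceq$ on non-zero vectors. There are two cases.

*Case 1: $|u^0|\ge|u^1|$.* Then $\Delta(u^0)\le\frac{|u^0|}{|u^1|}\Delta(u^1)\le\Delta(u^1)$. Using (4) for $Q_t(\cdot,z_2)$,

$$\begin{aligned}V_t(u^0)+V_t(u^3)&\ge Q_t(u^0,z_2)-\Delta(u^0)+Q_t(u^3,z_2)\\&\ge Q_t(u^1,z_2)-\Delta(u^1)+Q_t(u^2,z_2)=V_t(u^1)+V_t(u^2).\end{aligned}$$

*Case 2: $|u^0|<|u^1|$.* Then $|u^3|>|u^2|$, so $\Delta(u^3)\ge\frac{|u^3|}{|u^2|}\Delta(u^2)\ge\Delta(u^2)$. Using (4) for $Q_t(\cdot,z_1)$,

$$\begin{aligned}V_t(u^0)+V_t(u^3)&\ge Q_t(u^0,z_1)+Q_t(u^3,z_1)+\Delta(u^3)\\&\ge Q_t(u^1,z_1)+Q_t(u^2,z_1)+\Delta(u^2)=V_t(u^1)+V_t(u^2).\end{aligned}$$

This completes the induction. ∎

**Proof of Theorem 2.** Fix $\lambda<\lambda'$. Write $Q_t,V_t$ for the functions at $\lambda$ and $Q_t',V_t'$ for those at $\lambda'$. On beliefs, put $\Gamma_t=Q_t-Q_t'$ and $G_t=V_t-V_t'$. We prove by backward induction that $G_t$ is increasing, starting from $G_{T+1}=0$.

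Suppose that $G_{t+1}$ is increasing. We have

$$\Gamma_t(b,z)=\sum_kb_k\big[r_t(k,z;\lambda)-r_t(k,z;\lambda')\big]+\beta\,\mathbb E_bG_{t+1}\big(P(z)^\top b^x\big).$$

This is increasing in $b$ by (R2) and Lemma 2(b,d). It is non-decreasing in $z$ by (R2) and Lemma 2(c).

Let $b\preceq\bar b$. Choose $z$ optimal at $(b,\lambda)$ and $\bar z$ optimal at $(\bar b,\lambda')$. If $z\le\bar z$, then

$$G_t(\bar b)\ge\Gamma_t(\bar b,\bar z)\ge\Gamma_t(b,z)\ge G_t(b).$$

If $z>\bar z$, Lemma 3(a) gives

$$\begin{aligned}G_t(\bar b)&\ge Q_t(\bar b,z)-Q_t(\bar b,\bar z)+\Gamma_t(\bar b,\bar z)\\&\ge Q_t(b,z)-Q_t(b,\bar z)+\Gamma_t(b,\bar z)=V_t(b)-Q_t'(b,\bar z)\ge G_t(b).\end{aligned}$$

Thus $G_t$ is increasing, and $\Gamma_t$ is non-decreasing in $z$ in every period.

Now suppose that $z':=z_t^*(b;\lambda')$ exceeds $z:=z_t^*(b;\lambda)$. The tie-breaking rule gives $Q_t'(b,z')>Q_t'(b,z)$. Adding $\Gamma_t(b,z')\ge\Gamma_t(b,z)$ gives $Q_t(b,z')>Q_t(b,z)$, a contradiction.

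In the infinite-horizon case, value iteration converges uniformly on the simplex. The limit of $\Gamma_t$ is non-decreasing in $z$, and the last paragraph applies again. ∎

### A.3. The store with feedback

**Proof of Theorem 3.** We check that Theorem 2 applies to the reduced arm, solve that arm at high prices, and then derive (3). Write $U_t$ and $\widetilde Q_t$ for its value and action-value functions.

*Step 1: the reward conditions.* The coefficient $m_t$ is non-negative, non-decreasing in $\lambda$, and 1-Lipschitz in $\lambda$. Since $w>0$, the reward (2) tends to $-\infty$ as $z\to\infty$. Moreover,

$$r_t(k,z+1;\lambda)-r_t(k,z;\lambda)=-w+m_t\Pr\nolimits_k(x>z),\tag{5}$$

which is non-decreasing in $k$ by (B1). This is (R1).

If raising the price by $\eta$ raises $m_t$ by $\tilde\eta\in[0,\eta]$, the reward falls by $\eta z+\tilde\eta\,\mathbb E_k(x-z)^+$. This is non-decreasing in $k$, and its increment in $z$ is $\eta-\tilde\eta\Pr_k(x>z)\ge0$. So (R2) holds, and $z_t^*$ is non-increasing in $\lambda$.

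*Step 2: if $w\ge H_t$, then $z_t^*=0$.* For $\tau\ge t$ we have $m_\tau=H_\tau\le w$. We show backward in $\tau$ that $z_\tau^*=0$ and that $-U_\tau$ is increasing, starting from $U_{T+1}=0$.

Suppose that $-U_{\tau+1}$ is increasing. The continuation value is then non-increasing in $z$ by Lemma 2(c), and so is the reward by (5). Hence $z_\tau^*=0$ and

$$U_\tau(b)=(q-H_\tau)\,\mathbb E_bx+\mathbb E_bU_{\tau+1}\big(P_\tau(0)^\top b^x\big).$$

Since $H_\tau\ge q$, (B1) and Lemma 2(b,d) show that $-U_\tau$ is increasing.

*Step 3: the reduction.* Now let $V_t$ and $Q_t$ refer to the store. The induction hypothesis is

$$V_{t+1}(s,b)=U_{t+1}(b)+(q-m_t)s.$$

It holds at $t=T$ because $q-m_T=-c_{\rm lost}$. Under this hypothesis,

$$Q_t(s,b,a)=(q-c_b)s+\mathbb E_b\Big[qx-wa-m_t(s+x-a)^++U_{t+1}\big(P_t((a-s)^+)^\top b^x\big)\Big].$$

It follows that

$$\begin{aligned}Q_t(s,b,s+z)&=(q-c_b-w)s+\widetilde Q_t(b,z),&&z\ge0,\\ Q_t(s,b,a)&=Q_t(s,b,s)-(m_t-w)(s-a),&&0\le a\le s.\end{aligned}$$

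If $w<H_t$, then $m_t>w$. Every $a<s$ is strictly worse than $s$, so $a_t^*=s+z_t^*$. If $w\ge H_t$, then $m_t=H_t$. Step 2 shows that $s$ is best among the actions $a\ge s$, and the second identity then gives $a_t^*=0$.

In both cases $V_t(s,b)=U_t(b)+(q-c_b-\min\{w,H_t\})s$. For $t\ge2$ we have $c_b+\min\{w,H_t\}=m_{t-1}$, so the induction continues. This proves (3), whose right side is non-increasing in $\lambda$ by Step 1. ∎

### A.4. Counterexamples

Every store in this section starts with no backlog.

**Proof of Proposition 1.** Put $M(s)=h_3(s+v)-h_3(s)>0$, and choose $n\ge0$ with $M(n+1)<M(n)$. Let the demands be $(v-1,\,1,\,n+v)$. We choose the wages $w_3,w_2,w_1$ in that order.

Take $w_3\in(M(n+1),M(n))$. At $\lambda=0$, the store hires in period 3 when $s_3=0$ and does not when $s_3=1$. The cost of ending period 2 with backlog $s$ is

$$W(s)=h(s)+\min\{h_3(s+n+v),\ w_3+h_3(s+n)\},$$

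which is strictly increasing. Since $v\ge2$, we can take $w_2$ strictly between $W(1)-W(0)$ and $W(v)-W(0)$. The store then hires in period 2 when $s_2=v-1$ and does not when $s_2=0$.

These four preferences are strict, so they persist for $\lambda$ in some interval $[0,\eta]$ with $\eta>0$. On that interval the first decision is between the plans $(1,0,0)$ and $(0,1,1)$. Their costs are

$$w_1+h(0)+W(1)+\lambda\qquad\text{and}\qquad h(v-1)+w_2+W(0)+2\lambda.$$

Set $w_1=h(v-1)-h(0)+w_2+W(0)-W(1)+\eta/2$, which is positive. The first cost minus the second is $\eta/2-\lambda$. Hence $a_1^*(0)=0$ and $a_1^*(\eta)=1$. ∎

**Proof of Proposition 2.** Choose $a^\circ,k,j$ such that $p(a):=\widehat P(a)(k,j)$ satisfies $p(a^\circ)>p(0)$. Start in regime $k$, with no demand in period 1. Put $L=v(q+c_{\rm lost})$, choose $\theta\in(c_a/L,1)$, and let $n$ be a positive integer.

In period 2, demand in regime $j$ is $2vn$ with probability $\theta$ and $vn$ otherwise. In every other regime it is $2vn$ with probability $(1+\theta)/2$ and zero otherwise. Mean demand is the same in all regimes.

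The reward in period 2 is $(q+c_{\rm lost})\min\{x,va\}-wa-c_{\rm lost}x$. If regime $j$ has probability $p$, each of the first $n$ drivers and each of the next $n$ contribute, respectively,

$$\tfrac L2\big[1+\theta+(1-\theta)p\big]-w\qquad\text{and}\qquad\tfrac L2\big[1+\theta-(1-\theta)p\big]-w .$$

Further drivers contribute $-w$.

At $w=c_a$ both contributions are positive, and their sum does not depend on $p$. Hiring in period 1 then only adds wages, so $a_1^*=0$. At the higher wage $w=L(1+\theta)/2$, the period-2 value is a constant plus $nL(1-\theta)p/2$. For large $n$, action $a^\circ$ is strictly better than zero, so $a_1^*\ge1$. Any sufficiently large cap is non-binding. ∎

**Proof of Proposition 3.** (i) Take four periods. Demand is one in each of the first three, in both regimes. In period 4 it is zero in regime 1 and two in regime 2. Both rows of $P(z)$ equal $(1-p(z),p(z))$, where $p(z)=\frac14+\varepsilon\mathbf 1\{z\ge2\}$. Conditions (B1)–(B3) hold.

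Let $w\in\{19,22\}$. The first three demands carry no information, so we compare plans $(a_1,a_2,a_3)$. Write $p=p(z_3)$ and $d=a_1+a_2+a_3$. By (1), the store minimizes

$$\big[wd+18(s_2+s_3+s_4)\big]+\Big[\min_a\big\{wa+40\,\mathbb E(s_4+x_4-2a)^+\big\}-30p\Big].$$

When $s_4=0$, the second bracket equals $\Phi(p):=\min\{w,80p\}-30p$. When $s_4\ge1$, it is at least

$$\min\{40+80p,\ w+40p,\ 2w\}-30p\ge\Phi(p)+10.$$

Any of the first three periods that has no driver ends with positive backlog. The first bracket is therefore at least $wd+18(3-d)^+$. We distinguish three cases.

- If $d\le1$, then $s_4\ge1$. The total is at least $64+\Phi(p)>2w+18+\Phi(p)$.
- If $d\ge3$, the total is at least $3w+\Phi(p)>2w+18+\Phi(p)$.
- If $d=2$, the total is at least $2w+18+\Phi(p)$, with equality exactly for $(1,0,1)$ and $(0,1,1)$.

Plan $(1,0,1)$ has $z_3=1$ and $p=\frac14$. Plan $(0,1,1)$ has $z_3=2$ and $p=\frac14+\varepsilon$. At $w=19$ we have $\Phi(p)=19-30p$, so $(0,1,1)$ is the unique optimum. At $w=22$ we have $\Phi(p)=50p$, so $(1,0,1)$ is the unique optimum. The first action rises from zero to one as $\lambda$ rises from 4 to 7.

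(ii) Take three periods with $v=1$, $q=50$, $c_a=10$, $c_b=500$ and $c_{\rm lost}=600$. Spare capacity $z=0$ sends the store to regime 1, $z\in\{1,2\}$ preserves the regime, and $z\ge3$ sends it to regime 2. Regime 1 has no demand. In regime 2, demand is zero in period 1 and three in period 3. In period 2 it is four with probability $1/100$ and zero otherwise. Conditions (B1) and (B2) hold.

Start in regime 2 and let $w\in\{10,20\}$. The regime is always known, and the store serves every order in period 3.

After $a_1=0$, the best continuation is $a_2=3$, for a total of $150-6w>0$. Among positive first actions, $a_1=1$ is best. After it, $a_2=0$ gives a negative total, while $a_2=a\ge1$ gives

$$-w+2-wa-\frac{500+w}{100}(4-a)^++3(50-w).$$

This is largest at $a=1$, where it equals $137-5.03w$. The values of $a_1=0$ and $a_1=1$ are thus $90$ and $86.7$ at $w=10$. They are $30$ and $36.4$ at $w=20$. The first action rises with the price. ∎

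### A.5. The priority index

**Proof of Corollary 1.** Each action value is a supremum of affine functions of $\lambda$. It is finite on an open interval containing $[0,\infty)$, and hence continuous there.

Fix $\lambda\ge0$. The function $a_t^*$ is non-increasing and integer-valued, so it equals a constant $a\le a_t^*(\lambda)$ immediately to the right of $\lambda$. By continuity, $a$ is optimal at $\lambda$, and the tie-breaking rule gives $a_t^*(\lambda)=a$. Thus $a_t^*$ is right-continuous, and $a_t^*(\lambda)\ge j$ exactly when $\lambda<\Lambda_t^{(j)}$.

The formula for the index follows from (3). By Lemma 3(a), $z_t^*(b;\lambda)$ is increasing in $b$ at every price. By (3) the same holds for $a_t^*$, and hence for each index. ∎
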